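\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Improved lower bounds for online rectangle packing\\ with irrevocable positions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider online packing of oriented rectangles into unit square bins, where a rectangle receives its bin and its position on arrival and is never moved. We prove that the asymptotic competitive ratio is above $2.101$ for every deterministic algorithm, and above $2.004$ for every randomized algorithm against an oblivious adversary. The best published lower bound was approximately $1.91$. Unlike that bound, the new ones use the assumption that items cannot be rearranged inside their bins.
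\end{abstract}

\section{Introduction}

In bin packing, items with sizes in $(0,1]$ have to be distributed among as few bins of capacity $1$ as possible. An online algorithm must pack each item before it sees the next one. In rectangle packing, an item is a rectangle whose width and height are rational numbers in $(0,1]$, and a bin is a unit square. Items are placed with their sides parallel to those of the bin, without rotation, and the items of a bin must have disjoint interiors.

The online problem has two versions. In the usual one (see, e.g., \cite{BHSVW}), the algorithm chooses a bin and a position for the arriving item, and both choices are final. We refer to it as packing with \emph{irrevocable positions}, and it is the only version studied here. In the relaxed version only the bin is final, and its contents may be rearranged.

Let $ALG(I)$ be the number of bins that an algorithm uses for an input $I$, and let $OPT(I)$ be the smallest number of bins that suffices. The asymptotic competitive ratio is
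$$R(ALG)=\lim_{n\to\infty}\ \sup\left\{\frac{ALG(I)}{OPT(I)}\ :\ OPT(I)\geq n\right\}.$$
For a randomized algorithm, $ALG(I)$ is replaced with its expectation. The input does not depend on the random bits of the algorithm, that is, the adversary is oblivious.

In one dimension, the best ratio of a deterministic algorithm lies between $1.54$ and $1.58$ \cite{BBDELlb,BBDELub}. For rectangles, Han et al.\ \cite{Han} achieved the ratio $2.5545$. Lower bounds of $1.6$, $1.808$ and $1.851$ are due to Galambos \cite{G}, Galambos and van Vliet \cite{GV}, and van Vliet \cite{V}, respectively. The thesis of Blitz \cite{Blitz} outlines bounds of up to $1.907$, and one of them, $1.859$, is proved in \cite{BHSVW}. The best published bound that we know of is $\frac{1274}{667}\approx 1.91004$, due to Epstein \cite{E}. It uses the prefixes of one fixed sequence of items, so it extends to randomized algorithms. It also holds for the relaxed version, for which we claim no improvement.

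For irrevocable positions, we prove the lower bound
$$\frac{1417+1152\ln\frac43+144\ln\frac54}{661+648\ln\frac43}\approx 2.10114$$
for deterministic algorithms (Theorem \ref{thm:det}), and the lower bound
$$\frac{86+40\ln\frac32}{51}\approx 2.00429$$
for randomized algorithms (Theorem \ref{thm:rand}).

Both inputs start with many very flat items, which we call slivers. A small random fraction of them are slightly too wide to lie next to later items of roughly complementary width. The algorithm identifies such a sliver only after placing it, so these slivers end up scattered through its packing. An offline solution sets them aside at a negligible cost. Large items follow in two levels, where the height of the first level is random, and the height of the second level is just above $\frac12$. The distribution is chosen such that space reserved in a bin of slivers never saves more, in expectation, than it costs. Finally, our offline solutions shift pairs of narrow items vertically against each other. This creates additional room for wide slivers, which are twice as expensive for the algorithm as narrow ones.

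Several of our tools come from earlier work. Levels of increasing heights are used in all the lower bounds for rectangles listed above. We bound the cost of the algorithm using item weights, as in \cite{BDE,E}, and we count items by the lines that they meet, as in \cite{E}. Choosing sizes from a shrinking interval according to the actions of the algorithm goes back to \cite{Blitz,BCKK,FK}. It was developed by Balogh et al.\ \cite{BBDELvar}, who obtained a lower bound above $1.75$ for squares. They also end a phase once a linear combination of two item counts reaches a threshold, as we do. A bisection that is driven by positions is used for demand strip packing in \cite{BEMRV}. Tiny items followed by large items from a whole range of sizes appear in the one-dimensional bound of \cite{BBGR}. The proofs below do not rely on any result of these papers.

\section{The common part of the inputs}\label{sec:common}

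Let $\eps\leq\frac1{100}$ be the reciprocal of a positive integer, and let $N\geq\frac1\eps$ be an integer. A construction has four constant parameters: positive integers $a$ and $b$, a value $z\in[\frac23,1]$, and a value $\lambda\in[1,2]$. The constants in the $O$-notation are absolute. We fix a deterministic algorithm, and return to randomized ones in Lemma \ref{lem:main}.

\paragraph{Widths.}
Every item has a parameter $t\in(\frac13,\frac12)$. It is either \emph{narrow}, with width $t$, or \emph{wide}, with width $1-t$. Thus, a horizontal line meets the interiors of at most two items of a bin. The \emph{span} of a packed item is the projection of its interior on the vertical axis. Two items \emph{conflict} if their widths add up to more than $1$. Conflicting items in a common bin have disjoint spans. Two wide items always conflict, and two narrow items never do. A narrow item conflicts with a wide item exactly if the narrow one has the larger parameter.

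We maintain an open \emph{active interval}, which is initially $(\frac13,\frac12)$. In one step, we present an item, or a batch of identical items, whose parameter is the midpoint of the active interval. After it is packed, we declare it \emph{blocking} or \emph{free}. We keep the lower half of the interval after a blocking narrow item or a free wide item, and the upper half otherwise. Consequently,
\begin{itemize}
\item a blocking narrow item conflicts with all later wide items, and a blocking wide item conflicts with all later narrow items;
\item a free narrow item conflicts with no later wide item, and a free wide item conflicts with no later narrow item.
\end{itemize}

\paragraph{Slivers.}
The input starts with narrow items of height $\eps^6$ and total height $aN$, followed by wide items of height $\eps^3$ and total height $bN$. These are the \emph{slivers}. They are presented one at a time, and each one is declared blocking with probability $\eps$, independently. A bin that contains a sliver is called \emph{old}, and a bin opened later is called \emph{new}.

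\paragraph{Large items.}
Next, we draw a number $y\in[\frac23,1]$, independently of the past. It is equal to $\frac23$ with probability $\frac43-z$, and it has density $2$ on $(\frac23,z]$ and density $1$ on $(z,1]$. Let $h$ be the smallest multiple of $\eps$ that exceeds $\frac y2$, or $\frac12-\eps$ if that is smaller. Then
$$\tfrac13<h\leq\tfrac12-\eps \qquad\mbox{and}\qquad |h-\tfrac y2|\leq\eps .$$
The remaining items are called \emph{large}. If $y\leq z$, their heights are $h$ and $\frac12+\eps$. If $y>z$, their heights are at least $y$. Wide large items are always declared blocking, which gives the following property.
\begin{quote}
$(\ast)$ \ A wide large item conflicts with all other large items, except for free narrow items that precede it.
\end{quote}

The next function measures how much of the capacity of a column of height $1$ is still available for large items if only a height of $\ell$ is unused. Writing $[\cdot]$ for an indicator, let
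$$\varphi(\ell,y)=\begin{cases}\frac12\left([\frac y2\leq\ell]+[y\leq\ell]\right)&\mbox{if } y\leq z,\\[2pt] [y\leq\ell]&\mbox{if } y>z.\end{cases}$$

\begin{lemma}\label{lem:dist}
For every $\ell\geq0$, we have $\E_y\,\varphi(\ell,y)\leq\ell$.
\end{lemma}
\begin{proof}
Let $G(u)=\Pr(y\leq\min\{u,z\})$. We have $G(u)=0$ for $u<\frac23$, and $G(u)=2\min\{u,z\}-z$ otherwise. In particular, $G(u)\leq u$. The expectation is equal to
$$\tfrac12\left(G(2\ell)+G(\ell)\right)+\Pr(z<y\leq\ell).$$
For $\ell<\frac23$ this is $\frac12G(2\ell)\leq\ell$. For $\ell\geq\frac23$ we have $G(2\ell)=z$, and the value is $\min\{\ell,z\}+\Pr(z<y\leq\ell)=\min\{\ell,1\}$.
\end{proof}

\paragraph{Offline packings.}
Let $(\alpha,\beta)$ be the active interval after the last sliver. A \emph{narrow pocket} is an empty rectangle of width $\alpha$, and a \emph{wide pocket} is an empty rectangle of width $1-\beta$. Free narrow slivers can be stacked in pockets of both kinds, and free wide slivers can be stacked in wide pockets. The parameters of all large items are in $(\alpha,\beta)$. Hence a narrow pocket fits next to any large item and next to a wide pocket, and a wide pocket fits next to any narrow large item.

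A packing of all large items together with $O(N)$ pockets is \emph{sufficient} if its wide pockets have total height at least $(b-O(\eps))N$, and all its pockets have total height at least $(a+b-O(\eps))N$.

We build such packings from rows. A \emph{row} consists of at most two items or pockets of equal height that fit side by side. It is a \emph{narrow row} if it consists of narrow items only.

\begin{lemma}\label{lem:shift}
Consider two rows of heights $r_1\geq0$ and $r_2>0$, where $g=1-r_1-r_2\geq0$. They can be packed into one bin together with a wide pocket and a narrow pocket, each of height $g$. If the second row is narrow and $g\leq r_2$, both pockets can be wide.
\end{lemma}
\begin{proof}
For the first claim, stack the rows and place the pockets side by side above them. For the second claim, place the first row at the bottom. Along the left wall, place a wide pocket with span $(r_1,r_1+g)$ and one narrow item above it. Along the right wall, place the other narrow item (if any) with span $(r_1,r_1+r_2)$, and a wide pocket with span $(r_1+r_2,1)$. As $g\leq r_2$, the pockets have disjoint spans, so only narrow items lie next to them. See Figure \ref{fig}.
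\end{proof}

\begin{figure}[ht]
\centering
\setlength{\unitlength}{0.45mm}
\begin{picture}(240,102)
\put(0,0){\framebox(100,38){\small first row}}
\put(0,38){\framebox(100,38){\small second row}}
\put(0,76){\dashbox{2}(56,24){\scriptsize wide pocket}}
\put(56,76){\dashbox{2}(44,24){\scriptsize narrow pocket}}
\put(140,0){\framebox(100,38){\small first row}}
\put(140,38){\dashbox{2}(56,24){\scriptsize wide pocket}}
\put(140,62){\framebox(44,38){\scriptsize narrow item}}
\put(196,38){\framebox(44,38){\scriptsize narrow item}}
\put(184,76){\dashbox{2}(56,24){\scriptsize wide pocket}}
\end{picture}
\caption{The two packings of Lemma \ref{lem:shift}.\label{fig}}
\end{figure}

\paragraph{The old bins of the algorithm.}
The interior of a narrow item meets at least one of the vertical lines $x=\frac13$ and $x=\frac23$. We fix one such line $x=\frac i3$, and say that the item \emph{occupies side $i$}. Narrow items of a bin that occupy the same side have disjoint spans. A wide item is said to occupy both sides.

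Let $\kappa=\eps^4$ for narrow slivers and $\kappa=\eps$ for wide slivers, so the height of a sliver is $\eps^2\kappa$. Separately for each of the two kinds, divide every bin into $\frac1\kappa$ half-open horizontal strips of height $\kappa$, called \emph{cells}. A sliver belongs to the cell that contains its bottom edge. It is \emph{covered} if an earlier blocking sliver of the same kind belongs to the same cell.

\begin{lemma}\label{lem:covered}
Let $n$ be the number of old bins. For each kind of slivers, the expected total height of those that are not covered is at most $\eps\,\E n$.
\end{lemma}
\begin{proof}
Let $U$ be the number of these slivers. Whether a sliver is covered is determined before it is declared blocking or free. Hence the expected number of blocking slivers among them is $\eps\,\E U$. A cell has at most one blocking sliver that is not covered, so $\eps\,\E U\leq\E n/\kappa$. Multiplying by $\eps\kappa$ proves the claim.
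\end{proof}

The \emph{core} of a wide sliver is its span shortened by $2\eps^4$ at each end. The core of a large item is its span shortened by $2\eps$ at each end. For an old bin and $i=1,2$, let $F_i$ be what remains of $[0,1]$ after removing the spans of the covered narrow slivers that occupy side $i$ and the cores of all covered wide slivers. Let $|F_i|$ be its total length, and let
$$\ell_i=|F_i|+10\eps .$$
These values do not depend on $y$. If the bin has no narrow slivers, then $\ell_1=\ell_2$.

\begin{lemma}\label{lem:old}
Consider an old bin whose covered narrow slivers and covered wide slivers have total heights $a'$ and $b'$, respectively.
\begin{enumerate}
\item We have $\frac{a'}2+b'+\frac{\ell_1+\ell_2}2\leq1+14\eps$.
\item Let $y\leq z$ and $k_i=2\varphi(\ell_i,y)\in\{0,1,2\}$. Any set of large items that occupy side $i$ and have pairwise disjoint spans has at most $k_i$ members.
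\item Let $y>z$. At most $\varphi(\ell_i,y)$ narrow large items occupy side $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S$ be a covered sliver, and let $X$ be a later item of the same bin, where one of $S$ and $X$ is narrow and the other is wide. We claim that the core of $X$ is disjoint from the span of $S$. Let $S'$ be an earlier blocking sliver in the cell of $S$, and let $\kappa$ be the height of this cell. The spans of $S$ and $S'$ lie in a common interval of length $2\kappa$. The span of $X$ extends by at least $2\kappa$ beyond each end of its core. If the core met the span of $S$, the span of $X$ would therefore contain that of $S'$. This is impossible, since $X$ and $S'$ conflict.

It follows that the intervals removed in the definition of $F_i$ are pairwise disjoint. Thus, $|F_1|+|F_2|=2-a'-2(1-4\eps)b'$, and the first part follows from $b'\leq1$.

Next, the core of a large item that occupies side $i$ is contained in $F_i$. Indeed, if the item is narrow, its span avoids the spans of the narrow slivers of side $i$, and the claim applies to the covered wide slivers. If it is wide, its span avoids the spans of the wide slivers, and the claim applies to the covered narrow slivers.

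For the second part, let the set have $j$ members. Their heights exceed $\frac13$, so $j\leq2$. Their cores have lengths of at least $\frac y2-5\eps$, so $j\cdot\frac y2\leq\ell_i$, which means that $j\leq k_i$. For the third part, the heights exceed $\frac12$, so there is at most one such item. If it exists, then $y-4\eps\leq|F_i|$, and $\varphi(\ell_i,y)=1$.
\end{proof}

For an old bin $Z$, let $\lambda_Z=\lambda$ if $Z$ contains a narrow sliver, and $\lambda_Z=1$ otherwise. Let
$$V_Z(y)=\lambda_Z\cdot\frac{\varphi(\ell_1,y)+\varphi(\ell_2,y)}2 .$$
For $y\leq z$ this is $\lambda_Z(k_1+k_2)/4$. It will be an upper bound on the weight of the large items in $Z$. The next lemma reduces each of the two lower bounds to two statements on large items.

\begin{lemma}\label{lem:main}
Let $W$ and $\Omega$ be positive, bounded and piecewise continuous functions. Assume that the following holds for every deterministic algorithm, every outcome of the sliver part, and every $y$.
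\begin{enumerate}
\item[(i)] The large items have a sufficient packing whose expected number of bins is at most $(\Omega(y)+O(\eps))N$.
\item[(ii)] The expected number of new bins is at least $(W(y)-O(\eps))N-\sum_ZV_Z(y)$, where the sum is over the old bins.
\end{enumerate}
Here, expectations are over the random choices made after drawing $y$. Then every deterministic algorithm satisfies
\begin{equation}\label{eq:ratio}
R(ALG)\ \geq\ \frac{\lambda\cdot\frac a2+b+\E\,W(y)}{(\lambda-1)\cdot\frac a2+\E\,\Omega(y)} .
\end{equation}
If the distribution of the input does not depend on the algorithm, (\ref{eq:ratio}) holds for randomized algorithms as well.
\end{lemma}
\begin{proof}
Let $I$ be the entire random input, and let $I_0$ be its prefix consisting of the narrow slivers. Denote the numerator and the denominator in (\ref{eq:ratio}) by $P$ and $Q$.

Consider an old bin $Z$. We have $\lambda_Z\geq1$, and $\lambda_Z=\lambda$ if $a'>0$. By Lemma \ref{lem:dist} and the first part of Lemma \ref{lem:old},
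$$\lambda\cdot\frac{a'}2+b'+\E_yV_Z(y)\ \leq\ \lambda_Z\left(\frac{a'}2+b'+\frac{\ell_1+\ell_2}2\right)\ \leq\ (1+14\eps)\lambda_Z .$$
We sum this over the old bins, where $\sum_Z\lambda_Z=(\lambda-1)ALG(I_0)+n$, take expectations, and add (ii). By Lemma \ref{lem:covered}, the slivers that are not covered cause a loss of at most $(\frac\lambda2+1)\eps\,\E n\leq2\eps\,\E\,ALG(I)$. This gives
\begin{equation}\label{eq:alg}
(1+16\eps)\cdot\E\left((\lambda-1)ALG(I_0)+ALG(I)\right)\ \geq\ (P-O(\eps))N .
\end{equation}

Two stacks of narrow slivers fit into a bin, so $OPT(I_0)\leq\frac a2N+1$. For $I$, take a sufficient packing. Fill its wide pockets greedily with free wide slivers, and then fill the remaining height of all pockets with free narrow slivers. Rounding wastes a height of $O(\eps^3)$ per pocket, so the free slivers that are left over have total height $O(\eps N)$. The blocking slivers have expected total height $\eps(a+b)N$. We stack both groups in additional bins, and get
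\begin{equation}\label{eq:opt}
\E\left((\lambda-1)OPT(I_0)+OPT(I)\right)\ \leq\ (Q+O(\eps))N .
\end{equation}

All these inputs have optimal costs of at least $\frac a2N$. Thus, for any $R'>R(ALG)$ and sufficiently large $N$, all of them satisfy $ALG\leq R'\cdot OPT$. Now (\ref{eq:alg}) and (\ref{eq:opt}) give $(1+16\eps)R'(Q+O(\eps))\geq P-O(\eps)$, and we let $\eps$ tend to zero.

A randomized algorithm becomes deterministic once its random bits are fixed. If the distribution of the input is the same for all algorithms, we can average (\ref{eq:alg}) over these bits, and conclude in the same way.
\end{proof}

\section{Lower bound for deterministic algorithms}

In this section $a=1$, $b=5$, $z=\frac34$, and $\lambda=\frac{10}9$. The large items and their weights are listed in Table \ref{tab:det}.

If $y>\frac34$, the input ends with one batch of $\lfloor\min\{5,\frac4y\}N\rfloor$ narrow items of type $T$. Their height is $y$, rounded up to a multiple of $\eps$.

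If $y\leq\frac34$, let $M$ be the smallest multiple of $6$ that is at least $\frac{6N}{1-y}$. A \emph{phase} is defined as follows. Narrow items are presented one at a time, and each is declared blocking or free by the rules below. Let $p$ and $q$ count the blocking and the free narrow items of the phase. As soon as $\lceil\frac p2\rceil+q=M$, the phase ends with a batch of $q$ wide items. In the first phase all heights are $h$, and the narrow and wide items have types $A$ and $B$, respectively. After this phase the input stops with probability $\frac12$. Otherwise, there is a second phase with heights of $\frac12+\eps$, whose narrow and wide items have types $C$ and $D$.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.35}
$$\begin{array}{|c|c|c|c|c|}
\hline
\mbox{Case}&\mbox{type}&\mbox{kind}&\mbox{height}&\mbox{weight}\\
\hline\hline
y>\frac34&T&\mbox{narrow}&y\mbox{, rounded up}&\frac12\\
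\hline
y\leq\frac34,&A&\mbox{narrow}&h&\frac13\mbox{ if blocking, }\frac16\mbox{ if free}\\
\mbox{first phase}&B&\mbox{wide}&h&\frac12\\
\hline
y\leq\frac34,&C&\mbox{narrow}&\frac12+\eps&\frac13\mbox{ if blocking, }\frac16\mbox{ if free}\\
\mbox{second phase}&D&\mbox{wide}&\frac12+\eps&\frac12\\
\hline
\end{array}$$
\caption{The large items used against deterministic algorithms.\label{tab:det}}
\end{table}

To state the rules, we give every bin a \emph{class} $(k_1,k_2)$. For an old bin, these are the numbers of Lemma \ref{lem:old}. A bin opened in the first phase has class $(2,2)$, and a bin opened in the second phase has class $(1,1)$. The second part of Lemma \ref{lem:old} then holds for new bins too, since the heights of their items exceed $\frac13$ and $\frac12$, respectively. We rename the sides of each bin such that $k_1\geq k_2$. The status of a narrow large item is determined by the class of the bin into which it was packed.
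\begin{itemize}
\item \emph{Class $(2,2)$.} Every large item is assigned, when it is packed, to one of the horizontal lines at heights $\frac13$ and $\frac23$ that meets its interior. A narrow item is blocking if it is the first large item assigned to its line, and free otherwise.
\item \emph{Class $(2,1)$.} The first two narrow large items of the bin are blocking, and the third is free.
\item \emph{Class $(1,1)$.} The first narrow large item of the bin is blocking, and the second is free.
\item \emph{Classes with $k_2=0$.} The narrow large items packed into all such bins are treated as one sequence, in order of arrival. They are alternately blocking and free, starting with a blocking item.
\end{itemize}
A bin has at most $k_1+k_2$ narrow large items, so the rules cover all cases.

We will prove the assumptions of Lemma \ref{lem:main} for
$$W(y)=\frac8{1-y},\quad\Omega(y)=\frac9{2(1-y)}\quad\mbox{if }y\leq\tfrac34,\qquad\quad W(y)=\min\left\{\frac52,\frac2y\right\},\quad\Omega(y)=5\quad\mbox{if }y>\tfrac34 .$$
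We first evaluate the resulting bound. Since $\Pr(y=\frac23)=\frac7{12}$,
$$\E\,\frac{[y\leq\frac34]}{1-y}=\frac7{12}\cdot3+\int_{2/3}^{3/4}\frac{2\,dy}{1-y}=\frac74+2\ln\frac43 .$$
In addition, $\int_{3/4}^1\min\{\frac52,\frac2y\}\,dy=\frac18+2\ln\frac54$. The right hand side of (\ref{eq:ratio}) is therefore
\begin{equation}\label{eq:det}
\frac{\frac59+5+14+16\ln\frac43+\frac18+2\ln\frac54}{\frac1{18}+\frac{63}8+9\ln\frac43+\frac54}
=\frac{1417+1152\ln\frac43+144\ln\frac54}{661+648\ln\frac43}\approx\frac{1780.542}{847.418}.
\end{equation}

\begin{lemma}\label{lem:balance}
Let $y\leq\frac34$. At any time, the number of free narrow large items is at most the number of blocking narrow large items.
\end{lemma}
\begin{proof}
By the rules, this holds for every bin of class $(2,1)$ or $(1,1)$, and for the bins with $k_2=0$ taken together. In a bin of class $(2,2)$, at most two items are assigned to a line, so a free item is the second and last one of its line. The first one cannot be wide, by $(\ast)$. Hence it is a blocking narrow item.
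\end{proof}

\begin{lemma}\label{lem:detopt}
Assumption (i) of Lemma \ref{lem:main} holds.
\end{lemma}
\begin{proof}
Let $y>\frac34$. We use $5N$ bins. Each has a wide pocket of height $1$ on the left. On the right it has at most one $T$-item, and a narrow pocket that takes the remaining height. The $T$-items have total height at most $(4+O(\eps))N$. Thus, the wide pockets have total height $5N$, and the narrow pockets have total height at least $(1-O(\eps))N$.

Let $y\leq\frac34$. In each phase, we pair every free narrow item with a wide item, and we pair the blocking narrow items among themselves, possibly leaving one of them alone. This yields exactly $M$ rows. Let $x_j$ be the number of narrow rows of phase $j$. This phase has $M-x_j$ free narrow items and at most $2x_j$ blocking ones. Applying Lemma \ref{lem:balance} at the end of each phase, we get $M-x_1\leq2x_1$ and $2M-x_1-x_2\leq2(x_1+x_2)$, that is,
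$$x_1\geq\frac M3\qquad\mbox{and}\qquad x_1+x_2\geq\frac{2M}3 .$$
We pack two rows into every bin, using Lemma \ref{lem:shift}. All rows have heights above $\frac13$, so $g$ is smaller than the height of either row. Thus, every bin with a narrow row has two wide pockets.

If the input stops after the first phase, we use $\frac M2$ bins, and distribute the rows such that at least $\frac M3$ bins receive a narrow row. Here $g=1-2h\geq1-y-2\eps$, so $gM\geq(6-O(\eps))N$. The total height of all pockets is $gM$. The total height of the wide pockets is at least $g(\frac M2+\frac M3)\geq(5-O(\eps))N$.

Otherwise, we use $M$ bins, each with one row of each phase. The rows can be matched such that $\min\{M,x_1+x_2\}\geq\frac{2M}3$ bins receive a narrow row. Here $g=\frac12-\eps-h\geq\frac{1-y}2-2\eps$, so $gM\geq(3-O(\eps))N$. The total height of all pockets is $2gM$. The total height of the wide pockets is at least $g(M+\frac{2M}3)\geq(5-O(\eps))N$.

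Both packings are sufficient, and the expected number of bins is $\frac34M=\Omega(y)N+O(1)$.
\end{proof}

It remains to bound the weights in the bins of the algorithm.

\begin{lemma}\label{lem:classes}
Let $y\leq\frac34$, and consider the packing after both phases. The total weight of the large items of a bin is at most $1$ for class $(2,2)$, at most $\frac56$ for class $(2,1)$, and at most $\frac12$ for class $(1,1)$. A bin with $k_2=0$ has at most $k_1$ large items, and they are all narrow.
\end{lemma}
\begin{proof}
All items in this proof are large. We repeatedly use $(\ast)$ and the second part of Lemma \ref{lem:old}.

For class $(2,2)$, consider one of the two lines. If its first item is wide, no further item is assigned to it. If its first item is narrow, this item is blocking, so a second item has to be narrow, and it is free. In both cases the weight assigned to the line is at most $\frac12$.

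For class $(2,1)$, a bin without wide items has at most three items, of total weight at most $\frac13+\frac13+\frac16=\frac56$. Two wide items are impossible, as they would occupy side $2$ with disjoint spans. Assume that there is one wide item and at least two narrow items. The first two narrow items are blocking, so their spans are disjoint from that of the wide item. As $k_2=1$, both of them occupy side $1$. Then the three items have pairwise disjoint spans, which contradicts $k_1=2$. So a wide item is accompanied by at most one narrow item, and the weight is at most $\frac12+\frac13=\frac56$.

For class $(1,1)$, a wide item shares a side with every other item, so it cannot be packed with an item that it conflicts with. This excludes another wide item. It also excludes narrow items, since the first of them is blocking. A bin without wide items has weight at most $\frac13+\frac16=\frac12$.

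If $k_2=0$, no item occupies side $2$. Hence all items are narrow items of side $1$, and their spans are disjoint.
\end{proof}

\begin{lemma}\label{lem:detalg}
Assumption (ii) of Lemma \ref{lem:main} holds.
\end{lemma}
\begin{proof}
Let $y>\frac34$. The total weight of the $T$-items is at least $W(y)N-\frac12$. An old bin $Z$ receives a weight of at most $V_Z(y)$, by the third part of Lemma \ref{lem:old}. A new bin receives at most two items, and thus a weight of at most $1$.

Let $y\leq\frac34$, and consider the run with both phases. The total weight of a phase is
$$\frac p3+\frac q6+\frac q2=\frac23\left(\frac p2+q\right)\geq\frac23M-\frac13 .$$
Change the weight of every large item in a bin with $k_2=0$ to $\frac14$. As these items alternate between the weights $\frac13$ and $\frac16$, the total weight drops by at most $\frac1{12}$. It is still at least $\frac43M-1\geq W(y)N-1$.

By Lemma \ref{lem:classes}, every bin now has weight at most $\frac{k_1+k_2}4$, except for class $(2,1)$, where the bound is $\frac56=\frac{10}9\cdot\frac{k_1+k_2}4$. A bin of class $(2,1)$ is an old bin with $\ell_1\neq\ell_2$, so it contains a narrow sliver and has $\lambda_Z=\frac{10}9$. Thus, every old bin $Z$ has weight at most $V_Z(y)$.

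A bin opened in the first phase is used with probability $1$, and its weight is at most $1$. A bin opened in the second phase is used with probability $\frac12$, and its weight is at most $\frac12$. Hence the expected number of new bins is at least the total weight outside the old bins.
\end{proof}

Lemmas \ref{lem:main}, \ref{lem:detopt} and \ref{lem:detalg}, together with (\ref{eq:det}), give our first result.

\begin{theorem}\label{thm:det}
Every deterministic online algorithm for packing oriented rectangles into unit square bins with irrevocable positions has an asymptotic competitive ratio of at least
$$\frac{1417+1152\ln\frac43+144\ln\frac54}{661+648\ln\frac43}>2.101 .$$
\end{theorem}

\section{Lower bound for randomized algorithms}

The input of the previous section depends on the algorithm through the status of the narrow large items. We now avoid this dependence by using many more narrow slivers, which an offline solution can place next to wide large items. Let $a=9$, $b=4$, $z=1$, and $\lambda=1$. In particular, $y\leq z$ always holds.

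After the slivers, we present a batch of $m=\lfloor\frac{10N}y\rfloor$ wide items of type $B$ and height $h$. Note that $10N\leq m\leq15N$ and $|mh-5N|=O(\eps N)$. There are three continuations (see Table \ref{tab:rand}).
\begin{itemize}
\item With probability $\frac12$, the input stops. This is the input $I_1$.
\item With probability $\frac14$, we present a batch of $18N$ narrow items of type $C$, declare it free, and present a batch of $18N$ wide items of type $D$. This is the input $I_2$.
\item With probability $\frac14$, we present the same batch of $C$-items, declare it blocking, and present a batch of $6N$ wide items of type $D'$. This is the input $I_3$.
\end{itemize}
The heights of the types $C$, $D$ and $D'$ are $\frac12+\eps$. A $C$-item conflicts with a $D'$-item, but not with a $D$-item. The distribution of the input does not depend on the algorithm.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.35}
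$$\begin{array}{|c|c|c|c|c|c|}
\hline
\mbox{Type}&\mbox{kind}&\mbox{height}&\mbox{number}&\mbox{inputs}&\mbox{weight}\\
\hline\hline
B&\mbox{wide}&h&m&I_1,I_2,I_3&\frac12\\
\hline
C&\mbox{narrow}&\frac12+\eps&18N&I_2,I_3&\frac14\\
\hline
D&\mbox{wide}&\frac12+\eps&18N&I_2&\frac14\\
\hline
D'&\mbox{wide}&\frac12+\eps&6N&I_3&\frac14\\
\hline
\end{array}$$
\caption{The large items used against randomized algorithms.\label{tab:rand}}
\end{table}

We will prove the assumptions of Lemma \ref{lem:main} for $W(y)=\frac5y+\frac{21}2$ and $\Omega(y)=\frac{51}4$. Since
$$\E\,\frac1y=\frac13\cdot\frac32+\int_{2/3}^1\frac{2\,dy}y=\frac12+2\ln\frac32 ,$$
the right hand side of (\ref{eq:ratio}) is
\begin{equation}\label{eq:rand}
\frac{\frac92+4+\frac52+10\ln\frac32+\frac{21}2}{\frac{51}4}=\frac{86+40\ln\frac32}{51} .
\end{equation}

\begin{lemma}\label{lem:randopt}
The inputs $I_1$, $I_2$ and $I_3$ have sufficient packings with $9N$, $18N$ and $15N$ bins, respectively. Thus, assumption (i) of Lemma \ref{lem:main} holds.
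\end{lemma}
\begin{proof}
A \emph{$B$-row} consists of a $B$-item and a narrow pocket, and a \emph{$D'$-row} consists of a $D'$-item and a narrow pocket. All total heights in this proof are stated up to an additive $O(\eps N)$. We need a total height of $4N$ in wide pockets, and of $13N$ in all pockets.

For $I_1$, take $9N$ bins with at most two $B$-rows each. For $I_2$, take $18N$ bins, each with a row of a $C$-item and a $D$-item, and with at most one $B$-row. In both cases, fill the remaining height of every bin with a wide pocket and a narrow pocket, side by side. The narrow pockets, including those of the $B$-rows, have total height $9N$. The wide pockets have total height $9N-mh=4N$.

For $I_3$, take $6N$ bins with a $D'$-row and a $B$-row each, and $9N$ bins with a narrow row of two $C$-items each. The remaining $m-6N\leq9N$ $B$-rows are added to distinct bins of the second group. Apply Lemma \ref{lem:shift} to all bins, with $r_1=0$ if there is no $B$-row. Every bin of the first group has one wide pocket, and every bin of the second group has two. The total height of the wide pockets is
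$$6N\left(\frac12-h\right)+2\left(\frac{9N}2-(m-6N)h\right)=(2+6h)N\geq4N .$$
In every bin, the heights of the items and the pockets add up to $2$. The large items have total height $5N+9N+3N=17N$, so the pockets have total height $30N-17N=13N$.

The expected number of bins is $(\frac92+\frac{18}4+\frac{15}4)N=\frac{51}4N$.
\end{proof}

\begin{lemma}\label{lem:randalg}
Assumption (ii) of Lemma \ref{lem:main} holds.
\end{lemma}
\begin{proof}
Run the deterministic algorithm on $I_1$, $I_2$ and $I_3$. The runs agree on common prefixes. We identify the bins that are opened during a common prefix, and regard bins opened by $D$-items and by $D'$-items as distinct. The weight of a bin is the total weight of the large items that it receives in at least one run. The total weight of all bins is $\frac m2+\frac{42N}4\geq W(y)N-\frac12$.

Consider a bin. Let $s\in\{0,1,2\}$ be the number of its sides that are occupied, in at least one run, by an item of type $C$, $D$ or $D'$. We claim that these three types contribute a weight of at most $\frac s4$. All such items meet the horizontal line at height $\frac12$. If the bin has two $C$-items, they occupy different sides, and there is no room for a $D$-item or a $D'$-item. If it has one $C$-item, it has no $D'$-item. The contribution is then $\frac14$, unless there is a $D$-item, in which case it is $\frac12$ and $s=2$. If it has no $C$-item, it has at most one $D$-item and at most one $D'$-item, and either of them gives $s=2$. This proves the claim.

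Let $j$ be the number of $B$-items in the bin, so its weight is at most $\frac{2j+s}4$. The $B$-items occupy both sides, and by $(\ast)$ they conflict with all other large items. For an old bin $Z$, the second part of Lemma \ref{lem:old} gives $k_i\geq j$ for both sides, and $k_i\geq j+1$ for each of the $s$ sides above. Hence its weight is at most $\frac{k_1+k_2}4=V_Z(y)$.

For a bin opened by a $B$-item, the same argument applies with $k_1=k_2=2$, so its weight is at most $1$. A bin opened by a $C$-item has $j=0$ and weight at most $\frac12$. A bin opened by a $D$-item or a $D'$-item has weight $\frac14$. In each case, the weight of a new bin is at most the probability that it is used. Thus, the expected number of new bins is at least the total weight outside the old bins.
\end{proof}

Lemmas \ref{lem:main}, \ref{lem:randopt} and \ref{lem:randalg}, together with (\ref{eq:rand}), give our second result.

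\begin{theorem}\label{thm:rand}
Against an oblivious adversary, every randomized online algorithm for packing oriented rectangles into unit square bins with irrevocable positions has an asymptotic competitive ratio of at least
$$\frac{86+40\ln\frac32}{51}>2.004 .$$
\end{theorem}

\end{document}
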